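\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\begin{document}

\title{When discretized relative belief estimators escape Stein's paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In applications, a relative belief estimate is the cell of a discretization that has the most evidence in its favor. For regular exponential families with subquadratic variance growth, and under regularity conditions on the cells and the prior, this estimator is shown to be admissible for identifying the true cell, in any dimension, once the sample size exceeds a finite bound. No bound is needed in normal regression with known variance, a cubical grid and a prior whose log-density has sublinear gradient. Some restriction is necessary. For $d$ independent normal observations with known variance $\sigma^{2}$, independent normal priors with variance $\tau^{2}$ on their means and any equally spaced grid, the estimator is admissible if and only if $\tau^{2}/\sigma^{2}\geq1-2/d$.
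\end{abstract}

\section{Introduction}

Let data $x$ have density $f(x\,|\,\theta)$ with respect to a measure $\mu$, let $\pi$ be a prior density on $\Theta\subset R^{p}$ and let $\psi=\Psi(\theta)$ be the quantity of interest. Only finite accuracy in $\psi$ is ever required, so the range of $\Psi$ is divided into countably many sets whose preimages $B_{1},B_{2},\ldots$ partition $\Theta$ into \textit{cells}. The relative belief estimate is the cell whose probability is increased by the largest factor in passing from the prior to the posterior. Evans (2015) develops the evidential case for this estimate.

Evans and Jang (2024) ask whether the same estimate can be defended within decision theory. They show that it is a Bayes rule for a prior-based loss when there are finitely many cells, and a pointwise limit of Bayes rules otherwise. Their principal conclusion, in their Corollaries 4 and 7, is that it is admissible. With infinitely many cells their argument leaves this open, since the loss for which the estimate is Bayes varies with $x$. There is also good reason to doubt the conclusion. For a normal mean in $R^{d}$ the estimate is within a grid step of the observation, and Stein (1956) showed that the observation is inadmissible under quadratic loss when $d\geq3$. Brown (1966) extended this to a wide class of losses and location models. One would therefore expect evidence and admissibility to be in conflict from dimension three onward.

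It is shown here that, for a large class of problems, there is no conflict in any dimension. Theorem 2 concerns exponential families whose variance grows less than quadratically in the mean. The cells must not be too thin or too numerous, and the gradient of the log prior must grow at most linearly in the mean. The relative belief estimator is then admissible at every sample size beyond a finite bound, and in some cases at all sample sizes. Nuisance parameters and dependence among the coordinates are allowed. The result holds for every bounded loss that depends on $\theta$ through its cell, with the corresponding formal Bayes rule in place of the estimator.

Theorem 4 locates the boundary of this phenomenon for independent normal means. With normal priors and a common variance ratio it gives
\[
\text{admissibility}\quad\Longleftrightarrow\quad\frac{\text{prior variance}}{\text{sampling variance}}\geq1-\frac{2}{d},
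\]
whatever the spacing of the grid. So the unrestricted admissibility claim is false, but in this problem it is true in all dimensions as soon as the data are as precise as the prior.

The closest earlier work relates admissibility to recurrence. Brown (1971) did this for a normal mean under quadratic loss, and Eaton (1992) gave a general sufficient condition covering bounded functions of $\theta$. For recent developments see Roshka (2026) and Takanashi and McAlinn (2026). For a normal mean and a flat prior these recurrence conditions hold only when $d\leq2$. Khan (1973) proved that rounding is admissible under zero-one loss for a single normal mean known to be an integer, and Gutmann (1982) showed that the Stein effect is absent when sample spaces are finite. Theorem 2 requires neither recurrence nor finiteness. It uses the freedom to move prior mass \emph{within} each cell. This has an antecedent in Kiefer and Schwartz (1965), who exhibited invariant tests as Bayes rules through proper priors that contribute a common factor under both hypotheses. Here a common factor is produced approximately, for infinitely many hypotheses at once, by matching moments. Moment matching is a familiar way to approximate mixtures, see Ghosal and van der Vaart (2001), and the final step is the method of Blyth (1951).

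Section 2 describes the decision problem. Section 3 treats exponential families and Section 4 derives the threshold for normal means. Section 5 gives consequences for credible regions and for quadratic loss. Proofs are in the Appendix, apart from the short ones that explain how the main approximation is used.

\section{Bayesian inference}

\subsection{Relative belief inferences}

Write $\Pi$ for the prior measure and $j(\theta)$ for the index of the cell containing $\theta$. The cells are Borel sets with $\Pi(B_{j})>0$. The integrated likelihood and the relative belief ratio of $B_{j}$ are
\[
m_{j}(x)=\frac{1}{\Pi(B_{j})}\int_{B_{j}}f(x\,|\,\theta)\pi(\theta)\,d\theta,\qquad
RB(B_{j}\,|\,x)=\frac{\Pi(B_{j}\,|\,x)}{\Pi(B_{j})}=\frac{m_{j}(x)}{m(x)},
\]
where $m$ is the prior predictive density. The \textit{relative belief estimator} $\delta_{RB}(x)$ selects an index that maximizes $m_{j}(x)$.

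\subsection{Bayesian decision theory}

The losses considered have the form $L(j(\theta),a)$ for an action $a$. Rules may be randomized, and $L(j,\delta(x))$ then denotes the average over the randomization. A rule $\delta$ is \textit{admissible} if no rule has risk at most $E_{\theta}L(j(\theta),\delta(x))$ for every $\theta\in\Theta$, with strict inequality for some $\theta$.

The loss of Evans and Jang (2024) is $I(a\neq j)/\Pi(B_{j})$, and its bounded version is $I(a\neq j)/\max(\eta,\Pi(B_{j}))$ with $\eta>0$. Multiplying a loss by a positive function of $\theta$ does not affect admissibility. So for any of these losses the question is whether the probabilities $P_{\theta}(\delta_{RB}(x)=j(\theta))$ of finding the true cell can be raised somewhere without being lowered anywhere. This is what is meant by admissibility of $\delta_{RB}$ below.

They prove that $\delta_{RB}(x)$ is the Bayes action for the bounded loss when $\eta\leq\Pi(B_{\delta_{RB}(x)})$. If $\delta_{RB}$ takes infinitely many values, no $\eta>0$ satisfies this inequality for all $x$. What holds for all $x$ is that $\delta_{RB}$ is a formal Bayes rule for zero-one loss and the measure
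\[
\Lambda(d\theta)=\frac{\pi(\theta)}{\Pi(B_{j(\theta)})}\,d\theta,
\]
which gives mass 1 to each cell and so is improper.

\section{Estimation: exponential families}

Consider a sample of size $n$ from a $p$-parameter exponential family with cumulant function $A$. By sufficiency the data may be reduced to the sum $x\in R^{p}$ of the canonical statistics, so that $f(x\,|\,\theta)=\exp\{\theta\cdot x-nA(\theta)\}$. Let $\xi(\theta)=\nabla A(\theta)$ be the mean for one observation. The following conditions are used.

\begin{itemize}
\item[(A1)] $\Theta$ is the natural parameter space and is open. There are $C_{0}>0$ and $0\leq\beta<1$ such that $\|\nabla^{2}A(\theta)\|\leq C_{0}(1+|\xi(\theta)|)^{2\beta}$ for all $\theta$.

\item[(A2)] $\int(1+|\xi(\theta)|)^{-K}\Lambda(d\theta)<\infty$ for some $K>0$.

\item[(A3)] There are $b,c>0$ and $\kappa\geq0$ such that, with $s(\theta)=b+\kappa|\xi(\theta)|$,
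\begin{itemize}
\item[(a)] $\mathrm{vol}\{\zeta\in B_{j(\theta)}:|\zeta-\theta|\leq\ell\}\geq c\ell^{p}$ for all $\theta$ and $0<\ell\leq1/s(\theta)$,
\item[(b)] $\pi>0$, $\log\pi$ is locally Lipschitz and $|\nabla\log\pi(\theta)|\leq s(\theta)$ almost everywhere.
\end{itemize}
\end{itemize}

\noindent Condition (A2) holds when the number of cells meeting $\{|\xi|\leq t\}$ is bounded by a polynomial in $t$. The conjugate priors $\pi(\theta)\propto\exp\{n_{0}(\theta\cdot x_{0}-A(\theta))\}$ of Diaconis and Ylvisaker (1979) satisfy (A3)(b) with $\kappa=n_{0}$, so $\kappa$ plays the part of a prior sample size. Theorems 1 and 2 use only $0<\Pi(B_{j})<\infty$ and not the propriety of $\Pi$.

Multiplying all the $m_{j}(x)$ by one positive function of $x$ leaves the relative belief estimate unchanged. The first result says that the effect of the multiplier
\[
v_{R}(x)=(1+|x|^{2}/R^{2})^{-K/2}
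\]
can be reproduced almost exactly by a finite prior measure.\smallskip

\noindent\textbf{Theorem 1}. Suppose that (A1)--(A3) hold and let $q\geq0$. There is a finite $M$, depending only on $p,\beta,K,c$ and $q$, with the following property. If $n\geq M\kappa$, then for all large $R$ there is a finite measure $\Lambda_{R}$ on $\Theta$ such that
\begin{equation}
\tfrac{1}{2}v_{R}(n\xi(\theta))\,\Lambda(d\theta)\leq\Lambda_{R}(d\theta)\leq\tfrac{3}{2}v_{R}(n\xi(\theta))\,\Lambda(d\theta)\label{sand}
\end{equation}
and the functions $h_{j}(x)=\int_{B_{j}}f(x\,|\,\theta)\,\Lambda_{R}(d\theta)$ satisfy
\begin{equation}
\epsilon_{R}=\sum_{j}\int|h_{j}-v_{R}m_{j}|\,d\mu=o(R^{-q})\quad\text{as }R\rightarrow\infty.\label{err}
\end{equation}

\noindent Note that the error in (\ref{err}) has not been divided by the total mass of $\Lambda_{R}$, which diverges when there are infinitely many cells. It is this that gives admissibility.\smallskip

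\noindent\textbf{Theorem 2}. Suppose that (A1)--(A3) hold and $n\geq M\kappa$, where $M$ is the constant of Theorem 1 for $q=0$. Then $\sum_{j}m_{j}(x)<\infty$ for $\mu$-almost every $x$. If $0\leq L\leq1$ and $\delta(x)$ minimizes $\sum_{j}L(j,a)m_{j}(x)$ over $a$ for almost every $x$, then $\delta$ is admissible.

\noindent Proof: By Theorem 1, $\int v_{R}\sum_{j}m_{j}\,d\mu\leq\Lambda_{R}(\Theta)+\epsilon_{R}<\infty$, which gives the first assertion. Suppose the risk of $\delta^{\prime}$ is nowhere larger than that of $\delta$. Put $g_{j}(x)=L(j,\delta(x))-L(j,\delta^{\prime}(x))$ and $G(\theta)=E_{\theta}g_{j(\theta)}(x)\geq0$. Since $|g_{j}|\leq1$ and $\sum_{j}g_{j}m_{j}\leq0$ almost everywhere,
\[
\tfrac{1}{2}\int G\,v_{R}(n\xi)\,d\Lambda\leq\int G\,d\Lambda_{R}=\sum_{j}\int g_{j}h_{j}\,d\mu\leq\int v_{R}\sum_{j}g_{j}m_{j}\,d\mu+\epsilon_{R}\leq\epsilon_{R}.
\]
As $v_{R}\uparrow1$, it follows that $G=0$ Lebesgue almost everywhere. Each $E_{\theta}g_{j}$ is continuous in $\theta$, and by (A3)(a) every neighborhood of a point of $B_{j}$ meets $B_{j}$ in a set of positive volume. Hence $G=0$ everywhere. $\blacksquare$\smallskip

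A positive summable sequence has a largest term, so zero-one loss gives the following.\smallskip

\noindent\textbf{Corollary 3}. Under the conditions of Theorem 2, $\delta_{RB}$ exists almost everywhere and is admissible, however ties are broken. If (A1) and (A2) hold, and (A3) holds for every $\kappa>0$ with a fixed $c$, then this is so for every $n\geq1$.\smallskip

\noindent\textbf{Example 1.} \textit{Regression}

Let $y\sim N(X\theta,\sigma^{2}I)$, where $X$ has full column rank $p$ and $\sigma^{2}$ is known. Let $\Psi$ be any linear map onto $R^{d}$ and divide $R^{d}$ by a cubical grid with spacing $\lambda$. Take $n=1$, $x=X^{\prime}y/\sigma^{2}$ and $J=X^{\prime}X/\sigma^{2}$. Then $\xi(\theta)=J\theta$, so (A1) holds with $\beta=0$ and (A2) with $K=d+1$. For each $\theta$ there is an orthant $O$ of $R^{d}$ such that the cell of $\theta$ contains $\theta+z$ whenever $\Psi(z)\in O$ and $|\Psi(z)|<\lambda/2$. So (A3)(a) holds for all $\kappa\geq0$ and $b\geq1/\lambda$, with $c$ depending only on $\Psi$.

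Suppose $\log\pi$ is locally Lipschitz with gradient $o(|\theta|)$, as for Student, Laplace and logistic priors. Then $\delta_{RB}$ is admissible for every such design, every dimension and every $\lambda$. For the $N(\theta_{0},\tau^{2}I)$ prior one can take $\kappa=\|J^{-1}\|/\tau^{2}$. So $\delta_{RB}$ is admissible for every $\lambda$ once the smallest eigenvalue of $\tau^{2}X^{\prime}X/\sigma^{2}$ exceeds a constant depending only on $\Psi$. $\blacksquare$\smallskip

\noindent\textbf{Example 2.} \textit{Poisson rates}

Take $n$ observations from each of $p$ Poisson distributions with means $\xi_{i}=e^{\theta_{i}}$. Give the means independent gamma priors with rate parameters at most $n_{0}$, and divide each into the intervals $[k\lambda,(k+1)\lambda)$, $k\geq0$. Here $\beta=1/2$ and $K=p+1$. On the log scale the interval containing $\xi_{i}$ has length at least $1/(1+\xi_{i}/\lambda)$, so (A3) holds with $c=(2\sqrt{p})^{-p}$ and $\kappa=\max(n_{0},1/\lambda)$. Thus $\delta_{RB}$ is admissible when $n\geq M\max(n_{0},1/\lambda)$, where $M$ depends only on $p$. $\blacksquare$

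\section{Estimation: normal means}

A heuristic calculation suggests where admissibility should end. For a normal mean with unit variance and large $|\theta|$, shrinkage of the James--Stein type moves the decision regions outward by a distance of order $1/|\theta|$. This raises the probability of success, averaged over a cell, by a relative amount of order $1/|\theta|^{2}$. It also tilts that probability across the cell, at a relative cost of order $u/|\theta|$ at the inner edge, where $u$ is the distance from this edge to the prior mean of the cell. Uniform improvement should then require $u=O(1/|\theta|)$, and normal priors produce exactly this order.

Let $x\sim N_{d}(\theta,I)$, $\psi=\theta$ and $\pi(\theta)=\prod_{i}\pi_{i}(\theta_{i})$, where the $\pi_{i}$ are positive, continuous probability densities. The cells, now indexed by $j\in\mathbb{Z}^{d}$, are the products of the intervals $[(j_{i}-\frac{1}{2})\lambda_{i},(j_{i}+\frac{1}{2})\lambda_{i})$. After a change of location and scale this covers any known variances and any equally spaced grids.

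The integrated likelihoods factor, so $\delta_{RB}$ acts on each coordinate separately. Consider one coordinate, drop the index $i$ and let $\varphi$ be the $N(0,1)$ density. The ratio $m_{k+1}(x)/m_{k}(x)$ is strictly increasing by the monotone likelihood ratio property, and $m_{k}(k\lambda)>\varphi(\lambda/2)>m_{k\pm1}(k\lambda)$. So $m_{k}$ and $m_{k+1}$ cross at a single point
\[
t_{k}\in(k\lambda,(k+1)\lambda),
\]
and the estimate is $k$ on $I_{k}=(t_{k-1},t_{k})$. For $k,N\geq0$ define
\[
w_{k}^{+}=\exp\Big\{-\lambda\sum_{l=0}^{k-1}(t_{l}-l\lambda)\Big\},\qquad
w_{k}^{-}=\exp\Big\{-\lambda\sum_{l=0}^{k-1}(|t_{-l-1}|-l\lambda)\Big\}
\]
and $S^{\pm}(N)=\sum_{k=0}^{N}w_{k}^{\pm}$. Write $S_{i}^{\pm}$ for these sums in coordinate $i$.\smallskip

\noindent\textbf{Theorem 4}. In the setting just described the following hold.

\noindent(i) $\delta_{RB}$ is admissible if
\[
\sum_{N\geq1}\frac{N}{\prod_{i=1}^{d}(S_{i}^{+}(N)+S_{i}^{-}(N))}=\infty.
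\]
(ii) Suppose both tails of each $\pi_{i}$ are eventually monotone. Then $\delta_{RB}$ is inadmissible if, for some signs $o_{1},\ldots,o_{d}\in\{+,-\}$,
\[
\sum_{N\geq1}\frac{N}{\prod_{i=1}^{d}S_{i}^{o_{i}}(N)}<\infty.
\]

\noindent For priors with monotone tails this is a necessary and sufficient condition whenever, for each $i$, one of $S_{i}^{+},S_{i}^{-}$ is bounded by a multiple of the other. The proof moves the mass of each cell to its inner corner and then follows the recurrence approach of Brown (1971). The network arguments involved are of a standard kind, see Lyons and Peres (2016), and are given in full.\smallskip

\noindent\textbf{Corollary 5}. Let $x_{i}\sim N(\theta_{i},\sigma_{i}^{2})$, $i=1,\ldots,d$, be independent with the $\sigma_{i}$ known. Let the $\theta_{i}$ be independent a priori, and discretize each by an equally spaced grid with any spacing and origin.

\noindent(i) Suppose $\theta_{i}\sim N(\mu_{i},\tau_{i}^{2})$ and put
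\[
d_{\ast}=\sum_{i=1}^{d}\max(0,1-\tau_{i}^{2}/\sigma_{i}^{2}).
\]
Then $\delta_{RB}$ is admissible if and only if either $d_{\ast}<2$, or $d_{\ast}=2$ and $\tau_{i}=\sigma_{i}$ for at most one $i$. With a common ratio $\tau^{2}/\sigma^{2}$ the condition is $\tau^{2}/\sigma^{2}\geq1-2/d$.

\noindent(ii) Suppose $\pi_{i}(\theta_{i})\propto\exp(-b_{i}|\theta_{i}|^{\alpha})$ with $b_{i}>0$ and $\alpha>2$. Then $\delta_{RB}$ is admissible if and only if $d\leq2$.\smallskip

\noindent For $1\leq\alpha<2$, Corollary 3 gives admissibility for all $d$. For $\alpha>2$ and $d\geq3$ no sample size is large enough. So the linear growth allowed in (A3)(b) cannot be replaced by a higher power, and by (i) the condition on $n$ in Theorem 2 cannot be omitted.\smallskip

\noindent\textbf{Example 3.} \textit{An inadmissible relative belief estimator}

Take a sample of size $n$ from $N_{3}(\theta,I)$ and the prior $N_{3}(0,I/30)$. For every equally spaced grid, $\delta_{RB}$ is inadmissible when $n\leq9$ and admissible when $n\geq10$. For $n\leq9$ the rule constructed in the Appendix is strictly better throughout some cells, so it also dominates after the risks are averaged over each cell, that is, in the countable model $\{m_{j}\}$. Ties occur only on a null set, which can be deleted from the sample space. So the admissibility assertions for infinitely many cells in Corollaries 4 and 7 of Evans and Jang (2024) need further hypotheses, whichever of these two risk functions is used. $\blacksquare$

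\section{Credible regions and quadratic loss}

A relative belief credible region consists of the cells whose relative belief ratios exceed some cutoff. Fix an integer $k$, no larger than the number of cells, and let $C_{k}(x)$ be the union of $k$ cells with the largest ratios. Applying Theorem 2 to the loss $I(j\notin a)$, where $a$ ranges over sets of $k$ indices, gives the following.\smallskip

\noindent\textbf{Corollary 6}. Under the conditions of Theorem 2, no region formed from $k$ cells has coverage probability at least $P_{\theta}(\theta\in C_{k}(x))$ for all $\theta$ and greater for some $\theta$.\smallskip

\noindent By contrast, Brown (1966) and Joshi (1967) showed that the usual confidence sphere for a normal mean can be recentered so as to improve its coverage when $d\geq3$.

The rate in (\ref{err}) also makes it possible to treat Stein's original loss, applied to the rounded mean.\smallskip

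\noindent\textbf{Theorem 7}. Let $x\sim N_{d}(\theta,I)$ and let the cells form a cubical grid with spacing $\lambda$ and centers $\psi_{j}$. Suppose $\log\pi$ is locally Lipschitz with gradient $o(|\theta|)$, where $\pi$ need not be integrable. Then
\[
\delta(x)=\sum_{j}\psi_{j}m_{j}(x)\Big/\sum_{j}m_{j}(x)
\]
is admissible, among all $R^{d}$-valued estimators, for the loss $|\psi_{j(\theta)}-a|^{2}$. This holds for every $d$ and every $\lambda>0$.\smallskip

\noindent When $\pi$ is flat, each coordinate of $\delta(x)$ is within $\lambda/2$ of the corresponding coordinate of $x$. So arbitrarily small changes to the estimand and the estimator turn Stein's example into one where the estimator is admissible.

\section{Conclusions}

Under (A1)--(A3), and with enough data, the discretized relative belief estimator is admissible whatever the dimension. For independent normal means with normal priors, the amount of data needed has been determined exactly. Admissibility does not rule out a competitor that gains a good deal in one part of the parameter space and loses only a little elsewhere. The constant $M$ has not been optimized, and the exact threshold for correlated normal priors is not obtained here. Families with quadratic variance growth, such as the normal with unknown variance, are not covered.

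\section*{Appendix}

\noindent\textbf{Proof of Theorem 1}: Replace $A$ by $nA$. This preserves (A1)--(A3), with the same $\beta,K,b,c$, with $nC_{0}$ for $C_{0}$ and with $\kappa/n$ for $\kappa$. So assume $n=1$ and $\kappa\leq1/M$, where $M\geq1$ is chosen in Step 3. Let $N$ be the least integer with $N\geq2$ and $N(1-\beta)\geq K+q$. The letter $D$ denotes constants depending only on $p,K,N,c$, and in particular not on $M$. The letter $C$ denotes constants that do not depend on $\theta,x,R$. For $R\geq1$ write $v=v_{R}$ and
\[
\rho(\theta)=R+|\xi(\theta)|,\qquad\ell(\theta)=M/\rho(\theta),\qquad V(\theta)=v(\xi(\theta)).
\]
The argument $\theta$ is omitted when it is clear. For multi-indices with $|\alpha|\leq N$,
\begin{equation}
|\partial^{\alpha}v(x)|\leq Dv(x)(R+|x|)^{-|\alpha|},\qquad(R/\rho)^{K}\leq V\leq2^{K/2}(R/\rho)^{K}.\label{v}
\end{equation}

\textit{Step 1: local estimates.} Let $c_{1}=1/(12C_{0})$ and $|a|\leq c_{1}\rho^{-\beta}$, and move along the segment from $\theta$ to $\theta+a$. As long as the point is in $\Theta$ and $\xi$ has changed by at most $\rho/2$, (A1) gives $\|\nabla^{2}A\|\leq3C_{0}\rho^{2\beta}$, so $\xi$ has in fact changed by at most $\rho^{\beta}/4\leq\rho/4$. The segment cannot reach the boundary of $\Theta$, for $A$ would stay bounded and Fatou's lemma would put that boundary point in the open set $\Theta$. Therefore $\theta+a\in\Theta$ and
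\begin{equation}
\tfrac{1}{2}\leq\frac{\rho(\theta+a)}{\rho(\theta)}\leq\tfrac{3}{2},\qquad0\leq H_{\theta}(a)\leq\tfrac{3}{2}C_{0}\rho^{2\beta}|a|^{2},\label{loc}
\end{equation}
where $H_{\theta}(a)=A(\theta+a)-A(\theta)-a\cdot\xi(\theta)=\log E_{\theta}e^{a\cdot(x-\xi)}$. Taking $a$ along each of the $2p$ coordinate directions gives
\begin{equation}
E_{\theta}\exp\{c_{1}|x-\xi|/(p\rho^{\beta})\}\leq C.\label{mgf}
\end{equation}

Since $\beta<1$, $R$ can be taken so large that $R\geq Mb$ and, for all $\theta$, both $\ell\leq c_{1}/(2p\rho^{\beta})$ and $H_{\theta}(a)\leq1$ for $|a|\leq\ell$. Then $s\leq\rho/M=1/\ell$ everywhere. By (A3)(b), (\ref{v}) and (\ref{loc}), $|\zeta-\theta|\leq\ell(\theta)$ implies
\begin{equation}
\tfrac{1}{2}\leq\ell(\theta)/\ell(\zeta)\leq\tfrac{3}{2},\qquad\pi(\theta)\leq e^{3/2}\pi(\zeta),\qquad V(\theta)\leq DV(\zeta).\label{comp}
\end{equation}

\textit{Step 2: matching moments inside a cell.} The set
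\[
U_{\theta}=\{z:|z|\leq1,\ \theta+\ell z\in B_{j(\theta)}\}
\]
has volume at least $c$ by (A3)(a). For any subset $U$ of the unit ball with volume at least $c$, the Gram matrix in $L^{2}(U)$ of the monomials of degree less than $N$ has an inverse of norm at most $D$. Otherwise there would be such sets $U_{r}$ and polynomials $P_{r}$, with coefficient vectors of length 1, for which $\int_{U_{r}}P_{r}^{2}\rightarrow0$. A subsequence converges uniformly on the ball to some $P\neq0$. This is a contradiction, since the part of the ball where $|P|<t$ has volume less than $c/2$ for small $t>0$.

So there is a unique polynomial $Q_{\theta}$ of degree less than $N$ satisfying
\[
\int_{U_{\theta}}Q_{\theta}(z)\,dz=0,\qquad\int_{U_{\theta}}z^{\alpha}Q_{\theta}(z)\,dz=\ell^{-|\alpha|}\partial^{\alpha}v(\xi)\quad(1\leq|\alpha|<N),
\]
and its coefficients are measurable in $\theta$. By (\ref{v}) the right sides are at most $DV(\ell\rho)^{-|\alpha|}\leq DV/M$ in absolute value. Hence
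\begin{equation}
\sup_{|z|\leq1}|Q_{\theta}(z)|\leq DV(\theta)/M.\label{Q}
\end{equation}
By construction, the function
\[
u_{\theta}(x)=V(\theta)+\int_{U_{\theta}}e^{\ell z\cdot(x-\xi)}Q_{\theta}(z)\,dz
\]
has the same Taylor polynomial $T$ of degree $N-1$ at $\xi$ as $v$ does. Put $r=|x-\xi|$. By (\ref{Q}) and $V\leq1$, $|u_{\theta}(x)-T(x)|\leq C(\ell r)^{N}e^{\ell r}$. Also $|v(x)-T(x)|\leq C(r/\rho)^{N}$. For $r\leq\rho/2$ this follows from Taylor's theorem and (\ref{v}), and for $r>\rho/2$ it follows from $v\leq1$ and $|T(x)|\leq C\sum_{k<N}(r/\rho)^{k}$. Now (\ref{mgf}) and the bound on $\ell$ give
\begin{equation}
E_{\theta}|u_{\theta}(x)-v(x)|\leq C\rho^{-N(1-\beta)}\leq C\rho^{-K-q}.\label{app}
\end{equation}

\textit{Step 3: positivity.} Since $e^{a\cdot(x-\xi)}f(x\,|\,\theta)=e^{H_{\theta}(a)}f(x\,|\,\theta+a)$,
\begin{equation}
u_{\theta}(x)f(x\,|\,\theta)=V(\theta)f(x\,|\,\theta)+\int f(x\,|\,\zeta)k(\theta,\zeta)\,d\zeta.\label{mix}
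\end{equation}
Here $k(\theta,\zeta)=\ell^{-p}e^{H_{\theta}(\zeta-\theta)}Q_{\theta}((\zeta-\theta)/\ell)$ when $\zeta\in B_{j(\theta)}$ and $|\zeta-\theta|\leq\ell=\ell(\theta)$, and $k(\theta,\zeta)=0$ otherwise. Define
\[
\Lambda_{R}(d\zeta)=V(\zeta)\Lambda(d\zeta)+\Big(\int k(\theta,\zeta)\,\Lambda(d\theta)\Big)d\zeta.
\]
For $\zeta\in B_{j}$, only points $\theta\in B_{j}$ within $3\ell(\zeta)/2$ of $\zeta$ contribute to the integral. So (\ref{comp}), (\ref{Q}) and $H_{\theta}\leq1$ give
\[
\int|k(\theta,\zeta)|\,\Lambda(d\theta)\leq\frac{D}{M}\,V(\zeta)\frac{\pi(\zeta)}{\Pi(B_{j})}.
\]
Choose $M=\max(1,2D)$ with this $D$. Then (\ref{sand}) holds, and $\Lambda_{R}(\Theta)\leq CR^{K}$ by (\ref{v}) and (A2).

\textit{Step 4: the error.} Because $k$ vanishes unless its arguments lie in the same cell, (\ref{mix}) and Fubini's theorem give
\[
h_{j}(x)-v(x)m_{j}(x)=\int_{B_{j}}(u_{\theta}(x)-v(x))f(x\,|\,\theta)\,\Lambda(d\theta)
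\]
almost everywhere. By (\ref{app}), $\epsilon_{R}\leq CR^{-q}\int(R+|\xi|)^{-K}d\Lambda$. The integral tends to 0 by (A2) and dominated convergence. $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem 4}: In one coordinate let $a_{k}=(k-\frac{1}{2})\lambda$. The definition of $w^{+}$ gives
\begin{equation}
w_{k}^{+}\varphi(t_{k}-a_{k})=w_{k+1}^{+}\varphi(t_{k}-a_{k+1}),\qquad e^{-\lambda^{2}}\leq w_{k+1}^{+}/w_{k}^{+}\leq1\qquad(k\geq0),\label{tie}
\end{equation}
and the reflected statements hold for $w^{-}$. For $k\in\mathbb{Z}^{d}$ let $I_{k}$ be the open box on which $\delta_{RB}=k$. Its sides have lengths at most $2\lambda_{i}$. The norm $|k|$ of an index is the maximum norm, and $C,c^{\prime}$ denote positive constants depending only on the prior and the grid.

\textit{Part (i).} In each coordinate put $b_{0}=0$ and $b_{\pm k}=\pm a_{k}$ for $k\geq1$. Define weights by $\omega_{0}=1$ and $\omega_{k}\varphi(t_{k}-b_{k})=\omega_{k+1}\varphi(t_{k}-b_{k+1})$ for $k\in\mathbb{Z}$. By (\ref{tie}), $\omega_{\pm k}$ is a constant multiple of $w_{k}^{\pm}$ for $k\geq1$. For $j\in\mathbb{Z}^{d}$ let $b_{j}$ be the vector of these points and $\omega_{j}$ the product of these weights, and let $F_{j}$ be $\omega_{j}$ times the $N_{d}(b_{j},I)$ density. By monotone likelihood ratio, $F_{k}>F_{j}$ on $I_{k}$ for all $j\neq k$.

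Suppose $\delta^{\prime}$ is at least as good as $\delta_{RB}$, and let $\delta_{j}^{\prime}(x)$ be the probability that it reports $j$. Since $b_{j}$ is in the closure of $B_{j}$, continuity gives $\int\delta_{j}^{\prime}F_{j}\geq\int_{I_{j}}F_{j}$. Multiply by $u_{j}^{2}$, where $u\geq0$ has finite support, and sum over $j$ to obtain
\[
0\leq\sum_{k}\int_{I_{k}}\sum_{j}\delta_{j}^{\prime}\,\{(u_{j}^{2}-u_{k}^{2})F_{j}-u_{k}^{2}(F_{k}-F_{j})\}.
\]
Therefore
\begin{equation}
\tfrac{1}{2}\sum_{k}u_{k}^{2}\int_{I_{k}}\sum_{j}\delta_{j}^{\prime}\,(F_{k}-F_{j})\leq\sum_{j\neq k}E_{jk},\label{bl}
\end{equation}
where $E_{jk}=\int_{I_{k}}\{(u_{j}^{2}-u_{k}^{2})F_{j}-\frac{1}{2}u_{k}^{2}(F_{k}-F_{j})\}_{+}$.

If $u_{j}\leq u_{k}$, then $E_{jk}=0$. If $u_{j}\geq2u_{k}$, the integrand is at most $4(u_{j}-u_{k})^{2}F_{j}$. If $u_{k}<u_{j}<2u_{k}$, it is at most $3u_{k}(u_{j}-u_{k})F_{j}$ and vanishes unless
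\[
0\leq\log(F_{k}/F_{j})\leq6(u_{j}-u_{k})/u_{k}.
\]
The function $\log(F_{k}/F_{j})$ is affine with gradient of length at least $\min_{i}\lambda_{i}/2$, so this slab meets $I_{k}$ in volume at most $C(u_{j}-u_{k})/u_{k}$. Also $F_{j}\leq C\omega_{j}e^{-c^{\prime}|j-k|^{2}}$ on $I_{k}$. In all cases, then,
\begin{equation}
E_{jk}\leq C\omega_{j}(u_{j}-u_{k})_{+}^{2}e^{-c^{\prime}|j-k|^{2}}.\label{E}
\end{equation}

Put $W(N)=\prod_{i}(S_{i}^{+}(N)+S_{i}^{-}(N))$, so that $\sum_{|j|\leq N}\omega_{j}\leq CW(N)$. As $W$ is increasing, the hypothesis implies that the numbers $\gamma_{r}=4^{r}/W(2^{r})$ have an infinite sum. Fix integers $0\leq r_{0}<r_{1}$ and let $\Gamma=\sum_{r_{0}<r\leq r_{1}}\gamma_{r}$. Set $\Delta_{N}=2^{1-r}\gamma_{r}/\Gamma$ when $2^{r-1}\leq N<2^{r}$ with $r_{0}<r\leq r_{1}$, and $\Delta_{N}=0$ otherwise. Then $u_{j}=\sum_{N\geq|j|}\Delta_{N}$ has finite support and equals 1 for $|j|\leq2^{r_{0}}$. For every $l\geq0$,
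\[
\sum_{j}\omega_{j}\Delta_{|j|+l}^{2}\leq C\sum_{r_{0}<r\leq r_{1}}4^{-r}\gamma_{r}^{2}\Gamma^{-2}W(2^{r})=C/\Gamma.
\]
By the Cauchy--Schwarz inequality, $(u_{j}-u_{j+z})_{+}^{2}\leq|z|\sum_{0\leq l<|z|}\Delta_{|j|+l}^{2}$. So (\ref{E}) bounds the right side of (\ref{bl}) by $C\Gamma^{-1}\sum_{z\in\mathbb{Z}^{d}}|z|^{2}e^{-c^{\prime}|z|^{2}}$, which tends to 0 as $r_{1}\rightarrow\infty$. Hence $\delta_{k}^{\prime}=1$ almost everywhere on $I_{k}$ whenever $|k|\leq2^{r_{0}}$. Since $r_{0}$ is arbitrary, $\delta^{\prime}=\delta_{RB}$ almost everywhere.

\textit{Part (ii).} The comparison of risks will be made on closed cells, so coordinates may be reflected to make every sign $+$. Let $\mathbb{N}=\{0,1,\ldots\}$.

\textit{Step 1: a birth and death chain.} Consider one coordinate and write $w,S$ for $w^{+},S^{+}$. For large $k$ the prior is nonincreasing on cells $k$ and $k+1$, and so
\[
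m_{k}(a_{k+1})\leq\lambda^{-1}\int_{0}^{\lambda}\varphi(z)\,dz\leq m_{k+1}(a_{k+1}).
\]
Thus $k\lambda<t_{k}\leq(k+\frac{1}{2})\lambda$ for large $k$, and the lengths of the $I_{k}$, $k\in\mathbb{N}$, are bounded below. For $k\in\mathbb{N}$ put
\[
c_{k}=w_{k}\varphi(t_{k}-a_{k}),\qquad\nu_{k}=w_{k}\int_{I_{k}}\varphi(x-a_{k})\,dx,
\]
and put $c_{-1}=0$. Both $c_{k}/w_{k}$ and $\nu_{k}/w_{k}$ are bounded away from 0 and $\infty$. Define
\[
(\mathcal{L}h)(k)=\nu_{k}^{-1}\{c_{k}(h(k+1)-h(k))+c_{k-1}(h(k-1)-h(k))\}.
\]
By (\ref{tie}), the jump rates between neighbors in $\mathbb{N}$ are bounded away from 0 and $\infty$. The operator $\mathcal{L}$ is bounded and self-adjoint on $\ell^{2}(\nu)$, and $\mathcal{E}(h)=-\langle\mathcal{L}h,h\rangle=\sum_{k}c_{k}(h(k+1)-h(k))^{2}$. Let $p_{t}=e^{t\mathcal{L}}p_{0}$, where $p_{0}(k)=I(k=0)/\nu_{0}$.

For $t>0$ the sequence $p_{t}$ is positive and strictly decreasing. Indeed, for small $\eta>0$ the operator $P=I+\eta\mathcal{L}$ preserves nonnegativity and sends the differences $y_{k}=h(k)-h(k+1)$ to
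\[
\Big(1-\frac{\eta c_{k}}{\nu_{k}}-\frac{\eta c_{k}}{\nu_{k+1}}\Big)y_{k}+\frac{\eta c_{k-1}}{\nu_{k}}y_{k-1}+\frac{\eta c_{k+1}}{\nu_{k+1}}y_{k+1}.
\]
So all the differences of $P^{r}p_{0}$ are nonnegative and the one with index $r$ is positive. The claim follows from $e^{t\mathcal{L}}=e^{-t/\eta}\sum_{r}(t/\eta)^{r}P^{r}/r!$.

Since $w$ is nonincreasing, for $k\leq N$ we have
\[
w_{k}h(0)^{2}\leq2w_{k}h(k)^{2}+2N\sum_{l<k}w_{l}(h(l+1)-h(l))^{2}.
\]
Summing over $k\leq N$ gives $S(N)h(0)^{2}\leq C(\|h\|^{2}+N^{2}\mathcal{E}(h))$. Now $p_{t}(0)=\langle e^{t\mathcal{L}}p_{0},p_{0}\rangle$, so the spectral theorem gives $\|p_{t}\|^{2}\leq p_{t}(0)$ and $t\mathcal{E}(p_{t})\leq p_{t}(0)$. Taking $h=p_{t}$ and $N=\lfloor\sqrt{t}\rfloor$ yields
\begin{equation}
p_{t}(0)\leq C/S(\lfloor\sqrt{t}\rfloor).\label{heat}
\end{equation}

\textit{Step 2: the Green function.} Restore the coordinate index, and for $j\in\mathbb{N}^{d}$ let
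\[
G(j)=\int_{0}^{\infty}\prod_{i=1}^{d}p_{i,t}(j_{i})\,dt.
\]
By (\ref{heat}), $G(j)\leq C\sum_{N\geq0}(2N+1)/\prod_{i}S_{i}^{+}(N)<\infty$. The function $G$ is positive and strictly decreasing in each coordinate. The integrand tends to 0 as $t\rightarrow\infty$, again by (\ref{heat}), and applying $\sum_{i}\mathcal{L}_{i}$ to it gives its derivative in $t$. Hence $\sum_{i}\mathcal{L}_{i}G\leq0$.

For neighbors $j\sim j^{\prime}$ in $\mathbb{N}^{d}$ let $q(j,j^{\prime})$ be the jump rate of $\sum_{i}\mathcal{L}_{i}$, so $q(j,j^{\prime})\geq q_{0}$ for some $q_{0}>0$, and put
\[
s(j,j^{\prime})=\frac{G(j)-G(j^{\prime})}{G(j)+G(j^{\prime})}.
\]
For $y,z>0$,
\[
\frac{y-z}{y+z}-\frac{y-z}{2y}=\frac{(y-z)^{2}}{2y(y+z)}\geq\frac{1}{2}\Big(\frac{y-z}{y+z}\Big)^{2}.
\]
Together with $\sum_{i}\mathcal{L}_{i}G\leq0$ this implies
\begin{equation}
\sum_{j^{\prime}\sim j}q(j,j^{\prime})s(j,j^{\prime})\geq\frac{q_{0}}{2}\sum_{j^{\prime}\sim j}s(j,j^{\prime})^{2}>0.\label{sup}
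\end{equation}

\textit{Step 3: the dominating rule.} Let $e_{i}$ be the $i$th unit vector and let $\epsilon>0$ be less than the lengths of all sides of the boxes $I_{j}$, $j\in\mathbb{N}^{d}$. Define a rule $\delta^{(i)}$ as follows. For $j\notin\mathbb{N}^{d}$ it reports $j$ on $I_{j}$. For $j\in\mathbb{N}^{d}$ with $j_{i}=k$, it reports $j$ on the box obtained from $I_{j}$ by replacing its $i$th side with
\[
(t_{k-1}+\epsilon s^{-},\ t_{k}+\epsilon s^{+}),\qquad s^{+}=s(j,j+e_{i}),\quad s^{-}=s(j-e_{i},j),
\]
where $s^{-}=0$ if $k=0$. As $0\leq s^{\pm}<1$, these boxes partition $R^{d}$ up to a null set.

For $j\in\mathbb{N}^{d}$ the ratio $P_{\theta}(\delta^{(i)}=j)/P_{\theta}(\delta_{RB}=j)$ depends only on $\theta_{i}$. Its logarithmic derivative is the conditional mean of $x_{i}$ on the new interval minus that on the old one. This is nonnegative since neither endpoint has moved left. On the closed cell the ratio is therefore smallest at $\theta_{i}=a_{k}$. By (\ref{tie}) and $|\varphi^{\prime}|\leq1$, its value there is at least
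\[
1+\epsilon(c_{k}s^{+}-c_{k-1}s^{-})/\nu_{k}-C\epsilon^{2}\{(s^{+})^{2}+(s^{-})^{2}\}.
\]
Let $\delta^{\prime}$ choose one of $\delta^{(1)},\ldots,\delta^{(d)}$ uniformly at random. Since $s$ is antisymmetric, averaging over $i$ and using (\ref{sup}) gives
\[
\frac{P_{\theta}(\delta^{\prime}=j)}{P_{\theta}(\delta_{RB}=j)}\geq1+\frac{1}{d}\Big(\frac{q_{0}\epsilon}{2}-C\epsilon^{2}\Big)\sum_{j^{\prime}\sim j}s(j,j^{\prime})^{2}
\]
for all $\theta$ in the closure of $B_{j}$. For small $\epsilon$ this exceeds 1 for every $j\in\mathbb{N}^{d}$. On all other cells the probability of success is unchanged, so $\delta^{\prime}$ dominates $\delta_{RB}$. $\blacksquare$\medskip

\noindent\textbf{Proof of Corollary 5}: Standardize one coordinate as in Section 4. Let $U_{k}\in[0,\lambda)$ have the conditional prior distribution of $\theta-a_{k}$ given cell $k$. Then
\begin{equation}
m_{k}(x)=\varphi(x-a_{k})\,E\exp\{(x-a_{k})U_{k}-U_{k}^{2}/2\}.\label{mk}
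\end{equation}
In (i) the standardized prior has variance $r=\tau^{2}/\sigma^{2}$. The density of $U_{k}$ is proportional to $\exp\{-z_{k}u-u^{2}/(2r)\}$ with $z_{k}=k\lambda/r+O(1)$. So $EU_{k}=r/(k\lambda)+O(k^{-2})$ and $EU_{k}^{2}=O(k^{-2})$ as $k\rightarrow\infty$. Uniformly for $|x-a_{k}|\leq2\lambda$, (\ref{mk}) gives
\[
\log m_{k}(x)=\log\varphi(x-a_{k})+(x-a_{k})r/(k\lambda)+O(k^{-2}).
\]
The equation $m_{k}(t_{k})=m_{k+1}(t_{k})$ becomes $\lambda(t_{k}-k\lambda)=r/k+O(k^{-2})$. Hence $w_{k}^{+}$ has exact order $k^{-r}$, and by reflection so does $w_{k}^{-}$. It follows that $S^{\pm}(N)$ has exact order $N^{1-r}$, $\log N$ or 1 according as $r<1$, $r=1$ or $r>1$. Both series in Theorem 4 therefore behave as $\sum_{N\geq2}N^{1-d_{\ast}}(\log N)^{-z}$, where $z$ is the number of $i$ with $\tau_{i}=\sigma_{i}$. This diverges exactly in the stated cases.

In (ii), for large $k$, the log density of $U_{k}$ has derivative at most $-c^{\prime}k^{\alpha-1}$ for some $c^{\prime}>0$. So $U_{k}$ is stochastically smaller than an exponential variable with rate $c^{\prime}k^{\alpha-1}$, and $EU_{k}=O(k^{1-\alpha})$. By (\ref{mk}), $t_{k}-k\lambda=O(k^{1-\alpha})$, which is summable, and the same holds after reflection. So $S^{\pm}(N)$ has exact order $N$ and both series behave as $\sum N^{1-d}$. $\blacksquare$\medskip

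\noindent\textbf{Proof of Theorem 7}: As in Example 1, (A1)--(A3) hold with $K=d+1$, a fixed $c$ and arbitrarily small $\kappa$. Apply Theorem 1 with $q=3K$, and let $C$ denote constants not depending on $j,x,R$. Since $m_{j}(x)\leq Ce^{-|x-\psi_{j}|^{2}/4}$, and $m_{j}(x)\geq1/C$ for $x\in B_{j}$, both $|\delta(x)-x|$ and $\sum_{j}|\psi_{j}-\delta(x)|^{2}m_{j}(x)$ are bounded. Also $\Lambda_{R}(\Theta)$ and $\int v_{R}\,dx$ are at most $CR^{K}$. Therefore, for $r=2,3$,
\begin{equation}
\int\sum_{j}|\psi_{j}-\delta|^{r}h_{j}\,dx\leq CR^{K},\qquad\int\sum_{j}|\psi_{j}-\delta|^{2}v_{R}m_{j}\,dx\leq CR^{K}.\label{mom}
\end{equation}
Put $h=\sum_{j}h_{j}$ and
\[
g=\sum_{j}(\psi_{j}-\delta)h_{j}=\sum_{j}(\psi_{j}-\delta)(h_{j}-v_{R}m_{j}),
\]
where the second equality follows from the definition of $\delta$. By the Cauchy--Schwarz inequality and (\ref{mom}), $\int|g|\leq C(\epsilon_{R}R^{K})^{1/2}$. By Jensen's inequality and (\ref{mom}), $\int|g|^{3}/h^{2}\leq CR^{K}$. Hence
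\[
\int\frac{|g|^{2}}{h}\leq\Big(\int|g|\Big)^{1/2}\Big(\int\frac{|g|^{3}}{h^{2}}\Big)^{1/2}\leq C(\epsilon_{R}R^{3K})^{1/4}\rightarrow0.
\]
For every action $a$,
\[
\sum_{j}(|\psi_{j}-\delta|^{2}-|\psi_{j}-a|^{2})h_{j}=2(a-\delta)\cdot g-|a-\delta|^{2}h\leq|g|^{2}/h.
\]
So if a rule improves on the risk of $\delta$ by $G(\theta)\geq0$, then $\int G\,d\Lambda_{R}\rightarrow0$, and $G=0$ almost everywhere by (\ref{sand}). Suppose that $\delta^{\prime}$ dominates $\delta$. By convexity it can be taken to be nonrandomized, and it differs from $\delta$ on a set of positive volume. Then $(\delta+\delta^{\prime})/2$ has strictly smaller risk than $\delta$ at every $\theta$, which is a contradiction. $\blacksquare$

\section*{References}

\noindent Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \textit{Ann. Math. Statist.} 22, 22--42.\smallskip

\noindent Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. \textit{Ann. Math. Statist.} 37, 1087--1136.\smallskip

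\noindent Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \textit{Ann. Math. Statist.} 42, 855--903.\smallskip

\noindent Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \textit{Ann. Statist.} 7, 269--281.\smallskip

\noindent Eaton, M. L. (1992). A statistical diptych: admissible inferences--recurrence of symmetric Markov chains. \textit{Ann. Statist.} 20, 1147--1179.\smallskip

\noindent Evans, M. (2015). \textit{Measuring Statistical Evidence Using Relative Belief}. CRC Press.\smallskip

\noindent Evans, M. and Jang, G. H. (2024). Relative belief inferences from decision theory. arXiv:2406.08732.\smallskip

\noindent Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \textit{Ann. Statist.} 29, 1233--1263.\smallskip

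\noindent Gutmann, S. (1982). Stein's paradox is impossible in problems with finite sample space. \textit{Ann. Statist.} 10, 1017--1020.\smallskip

\noindent Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. \textit{Ann. Math. Statist.} 38, 1868--1875.\smallskip

\noindent Khan, R. A. (1973). On some properties of Hammersley's estimator of an integer mean. \textit{Ann. Statist.} 1, 756--762.\smallskip

\noindent Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^{2}$-, $R^{2}$-, and other fully invariant tests for classical multivariate normal problems. \textit{Ann. Math. Statist.} 36, 747--770.\smallskip

\noindent Lyons, R. and Peres, Y. (2016). \textit{Probability on Trees and Networks}. Cambridge University Press.\smallskip

\noindent Roshka, O. (2026). Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincar\'{e} prior that neither test decides. arXiv:2610.34309.\smallskip

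\noindent Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \textit{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 197--206.\smallskip

\noindent Takanashi, K. and McAlinn, K. (2026). An entropy-energy identity for predictive Kullback-Leibler regret in infinitely divisible location models. arXiv:2605.27253.

\end{document}
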